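\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\interior}{\operatorname{int}}

\title{A short proof of Berger's conditional error bounds\\ for burn and density control}
\author{Claude}
\date{Autonomous unpublished manuscript}

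\begin{document}
\maketitle

\begin{abstract}
Berger recently introduced an input-constrained funnel controller for a class
of systems with vector relative degree $(2,1)$ which contains a tokamak burn
model. His main theorem states that, if the errors start inside their funnels
and the reference corrections respect bounds fixed in advance, then the closed
loop has global bounded solutions whose corrected errors stay uniformly inside
the funnels. We give a short, self-contained proof of the full theorem. Up to
bounded terms, all three constrained errors obey the same first-order equation,
and a single identity for the funnel gain settles all of them. The bounds
assumed on the corrections are needed only to keep the output away from the
boundary of the box on which the plant is specified.
\end{abstract}

\noindent\textbf{Key words.} Funnel control, input constraints, reference
correction, input filter, burn control

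\smallskip
\noindent\textbf{MSC codes.} 93C10, 93C40, 93B52

%=====================================================================
\section{Introduction}
%=====================================================================

A funnel controller confines an error to a prescribed band by means of a gain
with a pole at the edge of the band. To justify such a controller one has to
show that the gain stays bounded. The controller of Berger \cite{Ber26} has three
such gains, coupled through a filter, two saturations and three correction
states. We show that they can be treated as three instances of one scalar
problem.

\subsection{Plant and control objective}

The outputs in \cite{Ber26} are the electron density and the stored energy of a
burning plasma, and the inputs are the fuelling rate and the heating power. The
density has relative degree two and the energy has relative degree one. Both
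inputs are limited in amplitude, and the heating is also limited in rate. When
the controller asks for more than the amplitude limits allow, it shifts the
references. The objective is to keep the errors with respect to the shifted
references inside prescribed funnels.

The main result \cite[Thm.~4.5]{Ber26} establishes this for an abstract system
class, given admissible initial values and a compatibility assumption on the
size of the corrections. That theorem is our subject. Membership of the plasma
model in the class is a separate result \cite[Prop.~3.2]{Ber26}, which we
neither use nor reprove.

\subsection{Related work}\label{sec:related}

Funnel control goes back to \cite{IlcRyaSan02} and is surveyed in
\cite{BerIlcRya25}. The design of \cite{Ber26} takes its input filter from
\cite{DenSchBer25}, its reference correction from \cite{FotRov24} and its
actuator from \cite{TraBec23}.

The only proof of the theorem known to us is the original one, which has seven
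steps and three lemmas and invokes the existence theorem
\cite[Thm.~B.1]{IlcRya09}. It obtains the first gain from the compatibility
assumption, and the derivative of the density from the mean value theorem and
Gronwall's inequality. Each of the other two gains has its own barrier
computation, with an implicitly defined threshold. We keep three elementary
ingredients of that proof and derive them again: a sign rule, its application
to the actuator, and the cancellation of the unsaturated demand between the
filter and one correction state \cite[Lems.~4.2--4.4]{Ber26}.

Our treatment of the density error is modelled on the proof of
\cite[Thm.~4]{DenSchBer25}. There the input is unconstrained, and the filter
state stabilises the error through the plant. Here it does so through the
reference correction. For channels of relative degree one, stabilisation through
a correction appears in Step~5 of the proof in \cite{Ber26} and in
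\cite[Thm.~6]{SchBer26}. Our bound on the derivative of the density is a
classical estimate of Bernstein--Nagumo type, cf.\ \cite{Har60}, and the
auxiliary function used for it resembles one in \cite{DenSchBer25}.

\subsection{Contributions}

\begin{enumerate}
\item[(I)] We observe that along every closed-loop solution each of the three
constrained errors satisfies
\[
\dot e=-\nu ke+\text{(bounded term)},\qquad k=(1-\varphi^2e^2)^{-1},
\]
with its own funnel function $\varphi$ and constant $\nu>0$. This holds in the
channel of relative degree two as well.
\item[(II)] We differentiate the gain $k$ instead of the error. One identity
then bounds both $k$ and $\dot k$ (Lemma~\ref{lem:gain}). Together with (I),
this gives \cite[Thm.~4.5]{Ber26} under its original hypotheses
(Theorem~\ref{thm:main}), with one argument for all three gains.
\item[(III)] None of the gain estimates uses the compatibility assumption. For a
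plant in the class and admissible initial values, a maximal solution can
therefore end in finite time only by its output reaching the boundary of the box
on which the plant is specified (Proposition~\ref{prop:alt}).
\end{enumerate}

\subsection{Nomenclature}

We use the usual spaces $\cC$, $L^\infty$, $L^\infty_{\mathrm{loc}}$ and
$W^{1,\infty}$, and identify the elements of $W^{1,\infty}$ with bounded Lipschitz
functions. Products of such functions are again in $W^{1,\infty}$. We write
$r_+:=\max\{r,0\}$, and $\|\cdot\|$ is the Euclidean norm. Relations involving
derivatives hold almost everywhere. For functions on an interval $[0,\omega)$,
$0<\omega\le\infty$, we write
\[
f\simeq\tilde f\quad:\Longleftrightarrow\quad f-\tilde f\in L^\infty([0,\omega);\R).
\]
This is an equivalence relation. A \emph{box} is a product of two compact
intervals with nonempty interior.

%=====================================================================
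\section{System class}\label{sec:class}
%=====================================================================

We recall \cite[Def.~3.1]{Ber26} for the sets of output histories that occur in
the theorem, namely $\cZ_Q:=\cC(\R_{\ge0};Q)$ with a box $Q\subset\R^2$.

\begin{definition}\label{def:class}
A system with output $y=(y_1,y_2)$,
\begin{equation}\label{eq:plant}
\begin{aligned}
\ddot y_1&=f_1\big(y_1,\dot y_1,y_2,d,\cT(y)\big)+g\big(\cT(y)\big)\,u_1,\\
\dot y_2&=f_2\big(y_1,y_2,d,\cT(y)\big)+a_2u_2,
\end{aligned}
\end{equation}
where $a_2>0$, $d\in L^\infty(\R_{\ge0};\R^p)$ and
$\cT:\cZ_Q\to L^\infty_{\mathrm{loc}}(\R_{\ge0};\R^q)$, belongs to $\cB(\cZ_Q)$
if the following holds for some open set $\cV\subseteq\R^2\times\R^p\times\R^q$.
\begin{enumerate}
\item[(B1)] The function $f_2$ is continuous on $\cV$, and $g$ is continuous and
nowhere zero on the projection of $\cV$ to $\R^q$.
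\item[(B2)] The function $f_1(y_1,\vartheta,y_2,\delta,w)$ is defined and
continuous for $\vartheta\in\R$ and $(y_1,y_2,\delta,w)\in\cV$. There are a
continuous $c:\cV\to\R_{\ge0}$ and $\bar B\ge0$ with
\[
|f_1(y_1,\vartheta,y_2,\delta,w)|\le c(y_1,y_2,\delta,w)+\bar B|\vartheta|
\qquad(\vartheta\in\R)
\]
whenever $(y_1,y_2,\delta,w)$ is in the essential image of
$(\zeta,d,\cT(\zeta))$ for some $\zeta\in\cZ_Q$.
\item[(B3)] The operator $\cT$ has three properties.

\emph{Causality:} $\cT(\zeta)|_{[0,t]}$ depends only on $\zeta|_{[0,t]}$.

\emph{Local Lipschitz property:} for $t\ge0$ and
$\tilde\zeta\in\cC([0,t];\R^2)$ there are $c_0,\varrho,\varsigma>0$ such that
\[
\operatorname*{ess\,sup}_{[t,t+\varsigma]}\|\cT(\zeta_1)-\cT(\zeta_2)\|
\le c_0\sup_{[t,t+\varsigma]}\|\zeta_1-\zeta_2\|
\]
for all $\zeta_1,\zeta_2\in\cZ_Q$ which extend $\tilde\zeta$ and satisfy
$\|\zeta_j-\tilde\zeta(t)\|<\varrho$ on $[t,t+\varsigma]$.

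\emph{Boundedness:} there is a compact set $\cK\subseteq\cV$ such that, for
every $\zeta\in\cZ_Q$, we have $(\zeta(t),d(t),\cT(\zeta)(t))\in\cK$ for almost
all $t\ge0$.
\end{enumerate}
\end{definition}

Since $\cZ_Q$ is uniformly bounded, the last property is exactly the
bounded-input bounded-output condition of \cite{Ber26}. For a continuous
$y:[0,\omega)\to Q$ and $t<\omega$, we define $\cT(y)$ on $[0,t]$ by continuing
$y|_{[0,t]}$ as a constant. By causality these definitions are consistent.

%=====================================================================
\section{Controller and main result}\label{sec:main}
%=====================================================================

\subsection{The controller}

Let $\underline u_i<0<\overline u_i$, $i=1,2$, and $\hat r>0$. Denote by $\sat_i$
and $\sat_{\hat r}$ the nearest-point projections of $\R$ onto
$[\underline u_i,\overline u_i]$ and $[-\hat r,\hat r]$, respectively. Let
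\[
\Phi:=\Big\{\varphi\in W^{1,\infty}(\R_{\ge0};\R)\ \Big|\ \inf_{t\ge0}\varphi(t)>0\Big\}.
\]
Fix $\varphi_i\in\Phi$, $\psi_i:=1/\varphi_i$ and
$y_{\mathrm{ref},i}\in W^{1,\infty}(\R_{\ge0};\R)$ for $i=1,2$, as well as positive
constants $\hat\theta,\kappa_1,\kappa_2,\kappa_3,\nu_1,\nu_2,k_3$. The controller
of \cite{Ber26} is
\begin{subequations}\label{eq:controller}
\begin{align}
e_i&=y_i-y_{\mathrm{ref},i}+I_i, & k_i&=(1-\varphi_i^2e_i^2)^{-1}\quad(i=1,2),\label{eq:e}\\
\theta&=\xi+k_1e_1, & v_1&=-\theta/(\hat\theta^2-\theta^2),\label{eq:theta}\\
\dot\xi&=-\kappa_3\xi+v_1, & u_1&=\sat_1(v_1),\label{eq:xi}\\
\dot I_1&=-\kappa_1I_1+I_3, & \dot I_3&=-\kappa_3I_3+\nu_1(v_1-u_1),\label{eq:I13}\\
v_2&=-k_2e_2, & \dot I_2&=-\kappa_2I_2+\nu_2\big(v_2-\sat_2(v_2)\big),\label{eq:I2}\\
e_3&=u_2-\sat_2(v_2), & \dot u_2&=\sat_{\hat r}(-k_3e_3).\label{eq:act}
\end{align}
\end{subequations}
The closed loop has the state $x=(y_1,\dot y_1,y_2,\xi,I_1,I_2,I_3,u_2)\in\R^8$.
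We fix its initial value $x^0$, with $I_j(0)=I_j^0$ and
$u_2(0)\in[\underline u_2,\overline u_2]$. For a plant in $\cB(\cZ_Q)$ consider the
relatively open set
\[
\cD:=\big\{(t,x)\in\R_{\ge0}\times\R^8\ \big|\
\varphi_1|e_1|<1,\ \varphi_2|e_2|<1,\ |\theta|<\hat\theta,\ y\in\interior Q\big\},
\]
where $e_i$ and $\theta$ are read as functions of $(t,x)$. A \emph{solution} is a
locally absolutely continuous $x:[0,\omega)\to\R^8$, $0<\omega\le\infty$, with
$x(0)=x^0$ and graph in $\cD$, which satisfies \eqref{eq:plant},
\eqref{eq:controller} almost everywhere. It is \emph{maximal} if no solution
extends it properly, and \emph{global} if $\omega=\infty$.

\subsection{Compatibility}

Given $\hat I_2\ge|I_2^0|$, $\hat I_3\ge|I_3^0|$ and $\epsilon>0$, put
$\hat I_1:=\max\{|I_1^0|,\hat I_3/\kappa_1\}$ and
\begin{gather*}
Y_i^-:=\inf_{t\ge0}y_{\mathrm{ref},i}(t)-\|\psi_i\|_\infty-\hat I_i,\qquad
Y_i^+:=\|y_{\mathrm{ref},i}\|_\infty+\|\psi_i\|_\infty+\hat I_i,\\
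Q_\epsilon:=[Y_1^--\epsilon,Y_1^++\epsilon]\times[Y_2^--\epsilon,Y_2^++\epsilon].
\end{gather*}
Since $y_i=y_{\mathrm{ref},i}+e_i-I_i$, we have at any time
\begin{equation}\label{eq:box}
|e_i|\le\psi_i\ \text{ and }\ |I_i|\le\hat I_i
\quad\Longrightarrow\quad y_i\in[Y_i^-,Y_i^+],\qquad i=1,2.
\end{equation}
The compatibility assumption of \cite{Ber26} is the following.

\begin{assumption}\label{ass:compat}
For some $\hat I_2\ge|I_2^0|$, $\hat I_3\ge|I_3^0|$ and $\epsilon>0$, the plant is
in $\cB(\cZ_Q)$ with $Q=Q_\epsilon$, and $|I_2|\le\hat I_2$, $|I_3|\le\hat I_3$
hold along every maximal solution.
\end{assumption}

\subsection{Three preliminary lemmas}

The first two lemmas supply all estimates.

\begin{lemma}[Sign rule]\label{lem:sign}
Let $z:[0,\omega)\to\R$ be locally absolutely continuous and $r\ge0$. If
$z\dot z\le0$ almost everywhere on $\{|z|>r\}$, then $|z|\le\max\{|z(0)|,r\}$.
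In particular, if $\dot z=-\kappa z+w$ with $\kappa>0$ and $w\in L^\infty$, then
$|z|\le\max\{|z(0)|,\|w\|_\infty/\kappa\}$.
\end{lemma}

\begin{proof}
The locally absolutely continuous function $(z^2-r^2)_+^2$ has the derivative
$4(z^2-r^2)_+\,z\dot z\le0$, so it does not increase. For the second claim take
$r=\|w\|_\infty/\kappa$.
\end{proof}

\begin{lemma}[Funnel gain]\label{lem:gain}
Let $\varphi\in\Phi$ and $\nu>0$. Let $e:[0,\omega)\to\R$ be locally absolutely
continuous with $\varphi|e|<1$, and put $k:=(1-\varphi^2e^2)^{-1}$. If
$\dot e\simeq-\nu ke$, then
\[
e,k\in W^{1,\infty}([0,\omega);\R)\qquad\text{and}\qquad
\frac1\varphi-|e|\ge\frac{1}{2\|\varphi\|_\infty\|k\|_\infty}.
\]
\end{lemma}

\begin{proof}
The function $e$ is bounded because $\inf\varphi>0$. Hence $\sigma:=\varphi e$
satisfies $\dot\sigma=b-\nu k\sigma$ with
$b:=\dot\varphi e+\varphi(\dot e+\nu ke)\in L^\infty$. The gain
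$k=(1-\sigma^2)^{-1}\ge1$ is locally absolutely continuous, and $k\sigma^2=k-1$
gives
\begin{equation}\label{eq:kdot}
\dot k=2k^2\sigma\dot\sigma=2k^2\,(b\sigma+\nu-\nu k).
\end{equation}
As $|\sigma|<1$, this is negative where $k>1+\|b\|_\infty/\nu$, so $k$ is bounded
by Lemma~\ref{lem:sign}. Then $\dot k$ is bounded by \eqref{eq:kdot}, and $\dot e$
by the hypothesis. Finally,
$1/k=(1+|\sigma|)(1-|\sigma|)\le2\varphi\,(1/\varphi-|e|)$.
\end{proof}

The third lemma is Peano's existence theorem in the present setting. It is
standard, cf.\ \cite[Thm.~B.1]{IlcRya09}, and we include the proof for
completeness. It uses Schauder's theorem \cite{Sch30}: a continuous self-map of a
nonempty compact convex subset of a Banach space has a fixed point.

\begin{lemma}[Continuation]\label{lem:cont}
Let the plant be in $\cB(\cZ_Q)$ and let $0\le\tau<\infty$. Suppose that
$x:[0,\tau]\to\R^8$ is absolutely continuous with $x(0)=x^0$ and graph in $\cD$,
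and satisfies \eqref{eq:plant}, \eqref{eq:controller} almost everywhere. Then $x$
extends to a solution on $[0,\tau+h)$ for some $h>0$.
\end{lemma}

\begin{proof}
Write the closed loop as $\dot x=G(t,x,d,\cT(y))$, where $G$ is continuous for
$(t,x)\in\cD$ and $(y,\delta,w)\in\cV$. Take $c_0,\varrho,\varsigma$ from (B3) for
the history $y|_{[0,\tau]}$. Choose $0<\rho<\min\{\varrho,\varsigma\}$ so that
$C:=[\tau,\tau+\rho]\times\{x'\mid\|x'-x(\tau)\|\le\rho\}$ lies in $\cD$. On the
compact set given by $(t,x)\in C$ and $(y,\delta,w)\in\cK$, the map $G$ is
uniformly continuous and bounded by some $L\ge1$. Put $h:=\rho/L$.

The $L$-Lipschitz functions $z:[\tau,\tau+h]\to\R^8$ with $z(\tau)=x(\tau)$ have
their graphs in $C$. By the Arzel\`a--Ascoli theorem they form a compact convex
set $S$ in the uniform norm. For $z\in S$ let $\zeta_z\in\cZ_Q$ be the output of
$x$, followed by that of $z$, and constant afterwards. The map
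\[
z\ \mapsto\ x(\tau)+\int_\tau^{\,\cdot}G\big(s,z(s),d(s),\cT(\zeta_z)(s)\big)\,\mathrm ds
\]
sends $S$ into $S$. It is continuous by the Lipschitz property in (B3) and the
uniform continuity of $G$. A fixed point is the required extension.
\end{proof}

\subsection{Main result}

\begin{theorem}[{Berger \cite[Thm.~4.5]{Ber26}}]\label{thm:main}
Consider \eqref{eq:plant}, \eqref{eq:controller} with $\varphi_i\in\Phi$ and
$y_{\mathrm{ref},i}\in W^{1,\infty}(\R_{\ge0};\R)$, $i=1,2$. Suppose that
\begin{equation}\label{eq:init}
\varphi_1(0)|e_1(0)|<1,\qquad\varphi_2(0)|e_2(0)|<1,\qquad|\theta(0)|<\hat\theta,
\end{equation}
and that Assumption~\ref{ass:compat} holds. Then a solution exists, and each
solution has a maximal extension. Each maximal solution is global and has the
following properties.
\begin{enumerate}
\item[(i)] The signals $v_1,v_2,k_1,k_2,\xi,u_2,e_3,\dot y_1$ are bounded.
Moreover, $|I_1|\le\hat I_1$ everywhere and $|\dot u_2|\le\hat r$ almost
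everywhere.
\item[(ii)] For some $\varepsilon_1,\varepsilon_2>0$ and
$\varepsilon_\theta\in(0,\hat\theta]$ we have $|e_i|\le\psi_i-\varepsilon_i$,
$i=1,2$, and $|\theta|\le\hat\theta-\varepsilon_\theta$ on $\R_{\ge0}$.
\item[(iii)] On $\R_{\ge0}$ we have
$|y_i-y_{\mathrm{ref},i}|\le\psi_i+|I_i|\le\psi_i+\hat I_i$, $i=1,2$.
\item[(iv)] On any interval $[t_0,t_1)$ on which $v_2=\sat_2(v_2)$, we have
$|I_2(t)|=\mathrm e^{-\kappa_2(t-t_0)}|I_2(t_0)|$. On any interval $[t_0,t_1)$ on
which $v_1=\sat_1(v_1)$, we have
\begin{align*}
|I_3(t)|&=\mathrm e^{-\kappa_3(t-t_0)}|I_3(t_0)|,\\
|I_1(t)|&\le\big(|I_1(t_0)|+(t-t_0)|I_3(t_0)|\big)\,
\mathrm e^{-\min\{\kappa_1,\kappa_3\}(t-t_0)}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:init} and \eqref{eq:box} we have $(0,x^0)\in\cD$, so
Lemma~\ref{lem:cont} with $\tau=0$ yields a solution. The union of a chain of
solutions is a solution, so maximal extensions exist by Zorn's lemma. Let
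$x:[0,\omega)\to\R^8$ be a maximal solution. By the definition of $\cD$, the
signals $y_i$, $e_i$ and $\theta$ are bounded. Hence so are
$I_i=e_i-y_i+y_{\mathrm{ref},i}$, $i=1,2$.

\medskip
\emph{Step 1 (the plant).} Let $m$ be the midpoint of
$[\underline u_2,\overline u_2]$. When $u_2$ is outside this interval, $e_3$ has
the sign of $u_2-m$, so $(u_2-m)\dot u_2\le0$ by \eqref{eq:act}. By
Lemma~\ref{lem:sign}, $u_2$ stays in the interval. Thus $u_1$, $u_2$ and $e_3$ are
bounded. Since $f_2$, $g$ and $c$ are bounded on $\cK$, it follows from
\eqref{eq:plant} that $\dot y_2$ is bounded and that
\[
|\ddot y_1|\le A+\bar B|\dot y_1|\qquad\text{for some constant }A\ge0.
\]
Put $\lambda:=\bar B+1$ and $z:=\dot y_1-\lambda y_1$. Where
$|z|>A+\lambda\|y_1\|_\infty$, the derivative $\dot y_1$ has the sign of $z$ and
$|\dot y_1|>A$, so that $z\dot z\le|z|\,(|\ddot y_1|-\lambda|\dot y_1|)\le0$. By
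Lemma~\ref{lem:sign}, $z$ is bounded, and hence so is $\dot y_1$.

\medskip
\emph{Step 2 (the three funnels).} By \eqref{eq:xi} and \eqref{eq:I13},
$\chi:=\nu_1\xi-I_3$ satisfies $\dot\chi=-\kappa_3\chi+\nu_1u_1$, so it is bounded
by Lemma~\ref{lem:sign}. We now read \eqref{eq:controller} modulo the bounded
signals $\dot y_i$, $\dot y_{\mathrm{ref},i}$, $I_1$, $I_2$, $\chi$, $\theta$ and
$\sat_2(v_2)$:
\begin{align}
\dot e_1&\simeq\dot I_1\simeq I_3\simeq\nu_1\xi\simeq-\nu_1k_1e_1,\label{eq:c1}\\
\dot e_2&\simeq\dot I_2\simeq\nu_2v_2=-\nu_2k_2e_2.\label{eq:c2}
\end{align}
Lemma~\ref{lem:gain} gives $e_i,k_i\in W^{1,\infty}$, hence
$k_ie_i\in W^{1,\infty}$, for $i=1,2$. In particular $v_2$, $\xi=\theta-k_1e_1$ and
$I_3=\nu_1\xi-\chi$ are bounded. With
$k_\theta:=(1-\theta^2/\hat\theta^2)^{-1}$, \eqref{eq:theta} and \eqref{eq:xi} now
give
\begin{equation}\label{eq:c3}
\dot\theta\simeq\dot\xi\simeq v_1=-\hat\theta^{-2}k_\theta\theta .
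\end{equation}
Lemma~\ref{lem:gain} with $\varphi\equiv1/\hat\theta$ shows that $k_\theta$, and
hence $v_1$, is bounded. The three applications of the lemma also give the
inequalities in (ii) on $[0,\omega)$, with
\[
\varepsilon_i=\frac{1}{2\|\varphi_i\|_\infty\|k_i\|_\infty},\qquad
\varepsilon_\theta=\frac{\hat\theta}{2\|k_\theta\|_\infty}.
\]

\medskip
\emph{Step 3 (a finite $\omega$ forces $y$ to the boundary).} Suppose that
$\omega<\infty$. By Steps 1 and 2, all right-hand sides in \eqref{eq:plant},
\eqref{eq:controller} are bounded, so $x$ has a Lipschitz extension to
$[0,\omega]$. The inequalities in (ii) persist at $t=\omega$. If
$y(\omega)\in\interior Q$, then $(\omega,x(\omega))\in\cD$, and
Lemma~\ref{lem:cont} contradicts maximality. Hence $y(\omega)\in\partial Q$.

\medskip
\emph{Step 4 ($\omega=\infty$ and assertions (i)--(iv)).} Now we use the bounds
$|I_2|\le\hat I_2$ and $|I_3|\le\hat I_3$ of Assumption~\ref{ass:compat}. By
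\eqref{eq:I13} and Lemma~\ref{lem:sign} they imply $|I_1|\le\hat I_1$. By
\eqref{eq:box}, $y$ stays at distance at least $\epsilon$ from
$\partial Q_\epsilon$, so $\omega=\infty$ by Step 3.

The rate bound is contained in \eqref{eq:act}, so (i) and (ii) are proved, and
(iii) follows from \eqref{eq:e}. In the two situations of (iv) we have
$\dot I_2=-\kappa_2I_2$ and $\dot I_3=-\kappa_3I_3$, respectively, which gives the
two equalities. In the second situation,
\[
I_1(t)=\mathrm e^{-\kappa_1(t-t_0)}I_1(t_0)
+I_3(t_0)\int_{t_0}^t\mathrm e^{-\kappa_1(t-s)-\kappa_3(s-t_0)}\,\mathrm ds,
\]
and both exponentials are at most $\mathrm e^{-\min\{\kappa_1,\kappa_3\}(t-t_0)}$.
\end{proof}

\begin{remark}
Chain \eqref{eq:c1} explains why the two channels can be treated alike. The
saturated plant contributes only a bounded term to $\dot e_1$. The unsaturated
demand reaches $e_1$ through the states $I_3$ and $I_1$ of the controller, and
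along this path the gain is the positive constant $\nu_1$. The signs of $g$ and
$a_2$ play no role. We have not tracked the explicit constants on which the a
priori conditions of \cite[Sec.~5]{Ber26} are based, since they are not part of
the theorem.
\end{remark}

%=====================================================================
\section{The closed loop without the compatibility assumption}
%=====================================================================

It is noted in \cite[Rem.~4.6]{Ber26} that the plant affects funnel invariance
through the compatibility assumption. The proof above locates this influence
precisely.

\begin{proposition}\label{prop:alt}
Let $Q$ be any box and let the plant be in $\cB(\cZ_Q)$. Let $\varphi_i$ and
$y_{\mathrm{ref},i}$ be as in Theorem~\ref{thm:main}, and suppose that
\eqref{eq:init} holds and $y(0)\in\interior Q$. Then a maximal solution exists.
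For every maximal solution $x:[0,\omega)\to\R^8$, the signals $x,v_1,v_2,k_1,k_2$
are bounded and the inequalities of Theorem~\ref{thm:main}\,(ii) hold on
$[0,\omega)$. Moreover, either $\omega=\infty$, or $y(t)$ converges to a point of
$\partial Q$ as $t\uparrow\omega$.
\end{proposition}

\begin{proof}
The hypotheses give $(0,x^0)\in\cD$. From there on, the proof of
Theorem~\ref{thm:main} up to the end of Step 3 uses only that the plant is in
$\cB(\cZ_Q)$.
\end{proof}

\begin{remark}
The second alternative does occur. The plant $\ddot y_1=1-\underline u_1+u_1$,
$\dot y_2=u_2$ is in $\cB(\cZ_Q)$ for every box, and $\ddot y_1\ge1$ rules out a
global solution with output in $Q$. Note also that the bounds on $I_2$ and $I_3$
in Proposition~\ref{prop:alt} depend on $Q$. The proposition therefore does not
verify Assumption~\ref{ass:compat}, in which the box is built from those bounds.
\end{remark}

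%=====================================================================
\section{Conclusions}
%=====================================================================

Once the derivatives of the outputs are known to be bounded, the main theorem of
\cite{Ber26} reduces to the three relations \eqref{eq:c1}--\eqref{eq:c3} and the
gain identity \eqref{eq:kdot}. For a plant in the class and admissible initial
values, the gains are bounded for as long as the output remains inside its box.
The compatibility assumption keeps it there and quantifies the reference shifts.
Whether that assumption holds for a given plasma scenario is a separate question,
which we have not addressed.

\end{document}
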